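# Early Stopping of Proximal ADMM Clips the Weights in Expectile Regression With Covariates Missing at Random

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Inverse probability-weighted expectile regression can be computed by a proximal alternating direction method of multipliers (ADMM). We ask which estimator this algorithm returns after $t$ iterations. For bounded covariates and zero initial multipliers, we prove that the iterate tracks an explicit estimator whose weights are smoothly clipped at $rt$, where $r$ is the rescaled penalty parameter. The constants in the bound do not depend on the largest weight. We then let the missingness be logistic in the response, without positivity, and let $t/r$ grow polynomially in the sample size $N$. While $rt$ stays well below the largest weights, we find the exact order of the optimization error. It is essentially a power of $rt$ for exponential-tailed errors, and a power of $\log(rt)$ for Student errors with finite variance. For exponential-tailed errors and weights of tail index below two, a suitably stopped run on the pooled data has asymptotically minimax error quantiles, up to constants free of the confidence level. The exact minimizer does not. The usual communication-efficient surrogate loss (CSL) on a fixed number of machines loses this benefit. A change to the transmitted gradients restores it with about $\log^2N$ rounds.

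**INDEX TERMS** CSL function, early stopping, expectile regression, missing at random, proximal ADMM algorithm, weight clipping.

## I. INTRODUCTION

Surveys often record a skewed response for every subject but lose covariates for the subjects whose response is extreme. Expectile regression [17] describes such responses through the loss

$$\rho_\tau(u)=|\tau-I(u\le0)|\,u^2,\qquad \tau\in(0,1), \tag{1.1}$$

and inverse probability weighting removes the selection bias. Pan, Liu and Cai [19] combined these tools with the CSL function of Jordan *et al.* [11]. They derived a normal limit for selection probabilities bounded away from zero, and computed their estimator by a proximal ADMM algorithm related to that of Gu *et al.* [6]. Recent work on weighting for distributed data with missing covariates includes [22], [23].

Two features of [19] suggest a question. First, selection is logistic in the response, so the weights are unbounded unless the response is bounded on one side. Second, the algorithm puts the weights in its proximal step and uses the unweighted Gram matrix in its regression step. A case with a large weight must therefore gain its influence gradually, through its Lagrange multiplier. *Which estimator does the algorithm return when it is stopped after $t$ iterations?*

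General ADMM theory does not answer this question. The $O(1/t)$ bound of He and Yuan [7] involves the size of the optimal multiplier. The tight linear rates of Giselsson and Boyd [5] involve a condition number. Here these quantities are governed by the second moment and the maximum of the weights, and both can diverge with the sample size. Jiao *et al.* [10] and Molinari *et al.* [16] showed that stopping ADMM or primal-dual iterations early regularizes linear inverse problems. In our problem the design is well conditioned, and the instability comes from the weights.

Large weights have their own literature. Khan and Tamer [12] showed that they can rule out root-$N$ estimation. Explicit trimming and clipping are analyzed in [3], [8], [9], [14]. It is also known that truncation or smooth shrinkage improves the dependence on the confidence level when a heavy-tailed mean is estimated [1], [2], [15]. In all of these works the analyst modifies the estimator on purpose.

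In this paper we show that the algorithm of [19], started with zero multipliers, clips the weights by itself. To our knowledge this has not been observed before. For bounded covariates, Theorem 1 bounds the distance between the last iterate and an explicit clipped estimator. Its proof rests on a stability bound for ADMM that needs only an empirical $w\log w$ moment of the weights. Under tail conditions on the errors, and for polynomially many iterations, we obtain three consequences.

1. The optimization error has the order of the clipping bias, as long as the clipping level is well below the largest weights. For $t(10)$ errors and fixed $r$, this order is $(\log t)^{-9}$.
2. For exponential-tailed errors and weights of tail index $1+\kappa<2$, stopping early on pooled data improves on converging. At confidence $1-\delta$, a factor of at least $\delta^{-1/(1+\kappa)}$ in the error becomes $\{\log(1/\delta)\}^{\kappa/(1+\kappa)}$, which is optimal.
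3. With the CSL function, the large weights on the master machine become negative and the others are not clipped. For a fixed number of machines the improvement is then lost. It returns if the machines send clipped gradients.

Section II defines the algorithm and the estimator that it tracks. Section III gives the tracking theorem and the optimization error. Section IV treats the choice of stopping time, and Section V discusses limitations. All proofs are in the Appendix.

## II. DESIGN AND ESTIMATION

There are $N=nK$ independent, identically distributed observations, with $n$ on each of $K$ machines. They follow the model

$$Y=X^{\mathrm T}\beta_0+\epsilon,\qquad \mathrm E[\psi(\epsilon)\mid X]=0, \tag{2.1}$$

where $\psi(u)=\rho_\tau'(u)=a(u)u$ and $a(u)=2|\tau-I(u\le 0)|$. We write $\epsilon(\beta)=Y-X^{\mathrm T}\beta$.

The covariate vector is $X=(W^{\mathrm T},T^{\mathrm T})^{\mathrm T}\in\mathbb R^d$. The vector $V=(Y,W^{\mathrm T})^{\mathrm T}$ is always observed. The vector $T$, of dimension at least one, is observed when $R=1$. We assume that

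$$\Pr(R=1\mid X,Y)=1/w^*,\qquad w^*=1+e^{-V^{\mathrm T}\gamma}. \tag{2.2}$$

The weights in use are $w=1+e^{-V^{\mathrm T}\widehat\gamma}$, where $\widehat\gamma$ estimates $\gamma$.

Let $\mathbb P_N[f]$ be the average of $Rf$ over all observations. Let $\mathbb P_n[f]$ be the average of $Rf$ over the first machine, which is the master. The weighted global and local losses are $\widetilde L_N(\beta)=\mathbb P_N[w\rho_\tau(\epsilon(\beta))]$ and $\widetilde L_1(\beta)=\mathbb P_n[w\rho_\tau(\epsilon(\beta))]$. We denote the exact minimizer of $\widetilde L_N$ by $\widetilde\beta$.

The algorithm runs on the complete cases of the master, which we call rows. Let $\rho$ and $\theta$ be the penalty parameter and multiplier of [19], and put $r=n\rho$, $\lambda=n\theta$ and $S=\mathbb P_n[XX^{\mathrm T}]$. One communication round takes place every $J$ iterations. Write $\sigma(s)=J\lfloor s/J\rfloor$ and $\epsilon^{(s)}=\epsilon(\beta^{(s)})$. The iteration is

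$$
\begin{aligned}
rS\beta^{(s+1)}&=\mathbb P_n\big[X\{\lambda^{(s)}+r(Y-Z^{(s)})\}\big]-g(\beta^{(\sigma(s))}),\\
Z^{(s+1)}&=\arg\min_z\Big\{w\rho_\tau(z)-\lambda^{(s)}z+\tfrac r2(z-\epsilon^{(s+1)})^2\Big\},\\
\lambda^{(s+1)}&=\lambda^{(s)}+r(\epsilon^{(s+1)}-Z^{(s+1)}),
\end{aligned}\tag{2.3}
$$

where the last two lines act row by row. In [19] the *shift* $g$ is $\nabla\widetilde L_N-\nabla\widetilde L_1$. For pooled data we have $K=1$ and $g=0$, and we take $J=1$. The starting values of $Z$ and $\lambda$ are left open in [19]. Throughout we take

$$\lambda^{(0)}=0,\qquad Z^{(0)}=\epsilon^{(0)}.$$

The last two lines of (2.3) give $\lambda^{(s+1)}=w\psi(Z^{(s+1)})$ and $\lambda^{(s+1)}+rZ^{(s+1)}=\lambda^{(s)}+r\epsilon^{(s+1)}$. Hence

$$\lambda^{(s+1)}=Q(\lambda^{(s)}+r\epsilon^{(s+1)}),\qquad Q(u)=q(u)u,\qquad q(u)=\frac{wa(u)}{wa(u)+r}. \tag{2.4}$$

If the residual were frozen at $u$, the solution of (2.4) would be

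$$\Lambda_s(u)=w\psi(u)\{1-q(u)^s\}=\omega_s(wa(u))\,u,\qquad \omega_s(v)=v\{1-(1+r/v)^{-s}\}. \tag{2.5}$$

We set $\omega_\infty(v)=v$. The function $\omega_s$ is the filter of iterated Tikhonov regularization [4], with $1/v$ in place of a squared singular value. Since $\omega_s(v)=r\sum_{j=1}^s\{v/(v+r)\}^j$, it increases in $s$ and $v$ and is 1-Lipschitz in $v$. It also satisfies

$$\frac{v\cdot rs}{v+rs}\le\omega_s(v)\le\min(v,rs).$$

Thus $\omega_s$ clips smoothly at $rs$. It acts on the product $wa(u)$, so a case with $w\gg rs$ also loses its asymmetry and is fitted as if $\tau=1/2$.

Define $U_{N,s}(\beta)=\mathbb P_N[X\Lambda_s(\epsilon(\beta))]$, define $U_{n,s}$ in the same way with $\mathbb P_n$, and put

$$\Psi_s(\beta)=U_{n,s}(\beta)-g(\beta). \tag{2.6}$$

Our candidate for the output after $t$ iterations is the zero $\check\beta_t$ of $\Psi_t$. We consider two shifts of the form $g_s=U_{n,s}-U_{N,s}$.

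* If $K=1$, or if $g=g_t$ throughout the run (the *matched shift*), then $\Psi_t=U_{N,t}$. So $\check\beta_t$ is the clipped estimator

$$\arg\min_\beta\ \mathbb P_N\big[\omega_t\{wa(\epsilon(\beta))\}\,\epsilon(\beta)^2\big]. \tag{2.7}$$

* The shift of [19] is $g_\infty$ (the *usual shift*). In this case $\Psi_t$ is the global weighted score in which the master's weights alone are replaced by

$$w\{1-Kq(\epsilon(\beta))^t\}. \tag{2.8}$$

For $K\ge2$ and $w\gg rt$, the weight (2.8) is close to $-(K-1)w$.

The residuals are not frozen in the actual run. A row of weight $w$ remembers about $w/r$ earlier iterates, so the heaviest rows remember the entire run. The next section shows that the candidate is nevertheless correct.

## III. ASYMPTOTIC PROPERTIES

We begin with a bound for a fixed dataset and a general shift. Let $B\ge1$.

**(B)** Every row has $\|X\|\le B$ and $w\ge1$. Moreover $S\succeq B^{-1}I_d$, $\ \mathbb P_n[w(1+|Y|+\log w)]\le B$, $\ r\ge1/B$, $\ \|\beta^{(0)}\|\le B$ and $\|g(0)\|\le B$.

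Let $\chi$ be the Lipschitz constant of $g$, and define

$$\bar q=\frac{2w}{2w+r},\qquad m(s)=\mathbb P_n\big[w(1+|Y|)\,\bar q^{\,s}\big].$$

Roughly, $m(s)$ is the mass carried by the weights that exceed $rs$.

***Theorem 1:*** *There are $c,C>0$, depending only on $B$ and $\tau$, with the following property. If (B) holds, $\chi\le c$ and $\max(Cr,J)\le\ell\le t$, then $\Psi_t$ has a unique zero $\check\beta_t$, and*

$$\|\beta^{(t)}-\check\beta_t\|\le C\Big\{e^{-t/(16\ell)}+\frac\ell t\,m(t/8)+\frac t\ell\,m(\ell)\,\eta\Big\}, \tag{3.1}$$

*where $\eta=(r/t)^{1/4}+m(\sqrt{rt})+\chi$.*

The effect of clipping is at most a constant times $m(t)$. The last two terms of (3.1) have the additional small factors $\ell/t$ and $\eta$. To make this comparison precise, fix $d$, $\tau$, a constant $A$, and the coefficient $\gamma_1>0$ of $Y$ in (2.2). The case $\gamma_1<0$ follows by changing $(Y,\tau)$ to $(-Y,1-\tau)$. We use the following conditions.

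**(C1)** The first coordinate of $W$ is 1. Also $\|X\|,\|\beta_0\|,\|\gamma\|\le A$ and $\mathrm E[XX^{\mathrm T}]\succeq A^{-1}I_d$.

**(C2)** $\Pr(|\epsilon|>y\mid X)\le A\bar F(y)$ for all $y\ge0$, where either

* (Exp) $\bar F(y)=e^{-\kappa\gamma_1y}$ with $\kappa>0$, or
* (Pol) $\bar F(y)=(1+y)^{-\nu}$ with $\nu>2$.

Let $\mathcal P$ be the class of distributions that satisfy (2.1), (2.2), (C1) and (C2) for a given $\bar F$. It allows heteroscedastic errors and puts no lower bound on the selection probability.

**(C3)** $\widehat\gamma-\gamma=O_p(N^{-1/2})$, and $\|\beta^{(0)}\|$ is bounded by a constant with probability tending to one. Both statements hold uniformly over $\mathcal P$.

**(C4)** The numbers $n,r,t,J$ are nonrandom. For some fixed $c_0\in(0,1)$, we have $n\ge N^{c_0}$, $r\ge c_0$ and $rN^{c_0}\le t\le N^{1/c_0}$. If $K>1$, then $t/J\ge\log^2N$.

**(C5)** The distribution is fixed, and $\Pr(\epsilon<-y)/\bar F(y)$ has a positive limit as $y\to\infty$.

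Our upper bounds remain true on any subclass on which (C3) holds. For a fixed distribution with nonsingular logistic information, the maximum likelihood estimator of $\gamma$ satisfies (C3). The starting value may be zero or the minimizer of $\widetilde L_1$.

The worst-case order of the bias from clipping at level $x\ge e$ is

$$b(x)=\begin{cases}x^{-\kappa}\log x&\text{under (Exp)},\\ (\log x)^{1-\nu}&\text{under (Pol)}.\end{cases}$$

For $x<e$ we set $b(x)=b(e)$.

***Theorem 2:*** *Assume (C1)-(C4), and let the shift be $g_t$ or $g_\infty$. Then, uniformly over $\mathcal P$,*

$$\|\beta^{(t)}-\check\beta_t\|=o_p\{b(rt)\}.$$

***Theorem 3:*** *Assume (C1)-(C4), and let the shift be $g_\infty$, which includes the case $K=1$. Then $\|\beta^{(t)}-\widetilde\beta\|=O_p\{b(rt)\}$.*

*Suppose in addition that (C5) holds, and that $rt=o(n^{1/(1+\kappa)})$ under (Exp) or $rt\le n^{1-c_0}$ under (Pol). Then, for some $c>0$,*

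$$\Pr\{\|\beta^{(t)}-\widetilde\beta\|\ge c\,b(rt)\}\to1 .$$

***Remark 1:*** Student errors with $\nu>2$ degrees of freedom, centered at their expectile, satisfy (Pol) and (C5). For fixed $r$ and $t$ in the stated range, the optimization error therefore has exact order $(\log t)^{1-\nu}$. In particular, no bound of the form $\|\beta^{(t)}-\widetilde\beta\|^2\le C/t$ can hold with $C$ free of $N$.

***Remark 2:*** The iteration count matters even when the weights have finite variance. Assume (C1)-(C5) and (Exp) with $\kappa>1$, fix $K$, and use the usual shift. Theorem 3 shows that $\sqrt N(\beta^{(t)}-\widetilde\beta)\to0$ in probability if and only if

$$rt/(\sqrt N\log N)^{1/\kappa}\to\infty .$$

## IV. STOPPING THE PROXIMAL ADMM ALGORITHM

We now assume (Exp) with $\kappa<1$. Under (C5), $\Pr(Rw^*>x)$ has order $x^{-1-\kappa}$, so the weights have infinite variance. The usual shift leaves the large weights on the other machines untouched. The matched shift clips them, using messages of the same size. It gives the following procedure.

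> **Algorithm 1** Proximal ADMM with the matched shift
>
> 1. Choose $r$, $J$ and the total number $t$ of iterations. Set $\lambda^{(0)}=0$ and $Z^{(0)}=\epsilon(\beta^{(0)})$.
> 2. Broadcast the current $\beta$. Each machine returns its local average of $RX\,\omega_t\{wa(\epsilon(\beta))\}\,\epsilon(\beta)$.
> 3. The master sets the shift equal to its own vector minus the mean of the $K$ vectors. It then performs $J$ steps of (2.3).
> 4. Repeat steps 2 and 3, and return $\beta^{(t)}$ as soon as $t$ steps have been made.

For $0<\delta\le1/8$, put

$$b_N=N^{-\kappa/(1+\kappa)}\log N,\qquad x_\delta=\{N/\log(1/\delta)\}^{1/(1+\kappa)}.$$

***Theorem 4:*** *Assume (C1)-(C4) and (Exp) with $\kappa<1$. The following hold for each fixed $\delta\in(0,1/8]$, with positive constants $c,C$ that do not depend on $\delta$.*

*(i) Let $K=1$, or use the matched shift. If $x_\delta/H\le rt\le Hx_\delta$ for a constant $H\ge1$, then, with $C$ depending on $H$,*

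$$\limsup_{N\to\infty}\ \sup_{\mathcal P}\ \Pr\Big\{\|\beta^{(t)}-\beta_0\|>Cb_N\{\log(1/\delta)\}^{\kappa/(1+\kappa)}\Big\}\le\delta .$$

*(ii) If $A$ is large enough, then every estimator $\widehat\beta$, even one that uses the true $\gamma$, satisfies*

$$\liminf_{N\to\infty}\ \sup_{\mathcal P}\ \Pr\Big\{\|\widehat\beta-\beta_0\|\ge cb_N\{\log(1/\delta)\}^{\kappa/(1+\kappa)}\Big\}\ge\delta .$$

*(iii) Assume also (C5). Let $\widehat\beta$ be the exact minimizer $\widetilde\beta$, or let it be $\beta^{(t)}$ computed with the usual shift, a fixed $K\ge2$ and any $t$ allowed by (C4). Then*

$$\liminf_{N\to\infty}\ \Pr\big\{\|\widehat\beta-\beta_0\|\ge cb_N\,\delta^{-1/(1+\kappa)}\big\}\ge\delta .$$

Only the product $rt$ matters in part (i). By increasing $r$, the number of iterations can be reduced to $N^{1/(2+2\kappa)+c'}$ for any $c'>0$.

***Remark 3:*** Under (C5), the stopping time can be chosen without knowing $\kappa$. Fix $r$. Let $t$ be the smallest power of two such that $rt$ exceeds the $\lceil\log(1/\delta)\rceil$th largest weight among all complete cases, and let $J=\max(1,\lfloor t/\log^2N\rfloor)$.

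The number of complete cases with $w^*>x$ is binomial with mean of order $Nx^{-1-\kappa}$. Binomial tail bounds therefore give $x_\delta/H\le rt\le Hx_\delta$ with probability at least $1-\delta/2-o(1)$, where $H$ is free of $\delta$. This range contains a bounded number of candidates for $t$. A union bound gives the conclusion of part (i) at the given distribution.

## V. DISCUSSION

With zero initial multipliers, the iteration count and the penalty parameter of the proximal ADMM algorithm together determine a clipping level for the weights. When the weights are heavy-tailed, they are statistical tuning parameters and should be reported with the estimate. Pooled and distributed runs with the same settings can track different estimators, as (2.7) and (2.8) show.

The effect belongs to the splitting (2.3). Rescaling the rows by $\sqrt w$ gives a different algorithm, and (2.7) can also be computed directly. We assumed bounded covariates of fixed dimension, as in the theory of [19], so the Gaussian covariates in its simulations are not covered. Our constants are not optimized, and we report no numerical experiments. We do not claim that $\log^2N$ rounds are necessary. It remains open whether the customary stopping rules based on primal residuals select an optimal clipping level.

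## APPENDIX

Until the end of the proof of Theorem 1, Condition (B) holds, and $c,C$ denote positive constants that depend only on $B$ and $\tau$. Put

$$\alpha=2\min(\tau,1-\tau),\qquad \underline q=\frac{\alpha}{\alpha+r},\qquad L=\frac1{1-\bar q}=1+\frac{2w}r .$$

For $1\le s\le\infty$, the slopes of $\Lambda_s$ lie between $\omega_1(\alpha)\ge\alpha/(1+B)$ and $2w$. For small $\chi$, the map $-\Psi_s$ is therefore $C$-Lipschitz and $c$-strongly monotone. It has a unique zero $\check\beta_s$, and

$$c\|\Psi_s(\beta)\|\le\|\beta-\check\beta_s\|\le C\|\Psi_s(\beta)\|\quad\text{for all }\beta. \tag{A.1}$$

Taking $\beta=0$ gives $\|\check\beta_s\|\le C$.

We study the following linear system for $s\ge1$:

$$
\begin{gathered}
h_1=X^{\mathrm T}\Delta_1,\qquad h_{s+1}=q_sh_s+X^{\mathrm T}\Delta_{s+1},\\
rS\Delta_{s+1}=f_s-r\,\mathbb P_n[X(2q_s-1)h_s],\qquad \underline q\le q_s\le\bar q .
\end{gathered}\tag{A.2}
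$$

Here $\Delta_s,f_s\in\mathbb R^d$, while $h_s$ and $q_s$ take one value per row. We write $y_s=\|\Delta_s\|$.

***Lemma 1:*** *For any $\beta^\circ$, the sequence $\Delta_s=\beta^{(s)}-\beta^\circ$ solves (A.2), for suitable $h_s$ and $q_s$, with*

$$f_s=2\Psi_s(\beta^\circ)-\Psi_{s-1}(\beta^\circ)+g(\beta^\circ)-g(\beta^{(\sigma(s))}).$$

*Proof of Lemma 1:* Let $\epsilon^\circ=\epsilon(\beta^\circ)$. Define $\mu_s=\{\Lambda_s(\epsilon^\circ)-\lambda^{(s)}\}/r$ and $h_s=\mu_{s-1}+X^{\mathrm T}\Delta_s$, and note that $\mu_0=0$. We have

$$\Lambda_s(\epsilon^\circ)=Q(\Lambda_{s-1}(\epsilon^\circ)+r\epsilon^\circ),\qquad \lambda^{(s)}=Q(\lambda^{(s-1)}+r\epsilon^{(s)}).$$

The two arguments of $Q$ differ by $rh_s$. Hence $\mu_s=q_sh_s$, where $q_s\in[\underline q,\bar q]$ is a secant slope of $Q$. This gives the first line of (A.2).

For $s\ge1$, the multiplier update gives $r(Y-Z^{(s)})=rX^{\mathrm T}\beta^{(s)}+\lambda^{(s)}-\lambda^{(s-1)}$. The first line of (2.3) then becomes

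$$rS(\Delta_{s+1}-\Delta_s)=\mathbb P_n[X(2\lambda^{(s)}-\lambda^{(s-1)})]-g(\beta^{(\sigma(s))})=f_s-r\mathbb P_n[X(2\mu_s-\mu_{s-1})].$$

Substituting $2\mu_s-\mu_{s-1}=(2q_s-1)h_s+X^{\mathrm T}\Delta_s$ completes the proof. ∎

Replacing the nonlinearity by its secant slopes is in the spirit of [18]. The next lemma is a perturbed form of the classical energy inequality for Douglas-Rachford splitting [13]. Let $C_1=8B(1+B)/\alpha$. For $k\ge C_1r$, we have $k\ge16$ and $8/k\le\underline q\le1-8/k$.

***Lemma 2:*** *Let $C_1r\le k\le\infty$. If a solution of (A.2) has $q_s\le1-8/k$ for all rows and all $s$, then for every $t\ge1$,*

$$ry_t^2+\sum_{s=1}^te^{-(t-s)/k}y_s^2\le C\Big\{re^{-t/k}y_1^2+\sum_{s=1}^{t-1}e^{-(t-s)/k}\|f_s\|^2\Big\}. \tag{A.3}$$

*Proof of Lemma 2:* Write $\|h\|_n^2=\mathbb P_n[h^2]$. Let $\Pi h=X^{\mathrm T}S^{-1}\mathbb P_n[Xh]$, which is an orthogonal projection for this norm. Put

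$$\mathcal E_s=\|h_s\|_n^2,\qquad \mathcal D_s=\mathbb P_n[q_s(1-q_s)h_s^2],\qquad \xi_s=X^{\mathrm T}S^{-1}f_s/r .$$

By (A.2),

$$h_{s+1}=(\mathrm{Id}-\Pi)(q_sh_s)+\Pi\{(1-q_s)h_s\}+\xi_s .$$

The first term is orthogonal to the other two, so

$$\mathcal E_{s+1}\le\mathcal E_s-2\mathcal D_s+2\|(1-q_s)h_s\|_n\|\xi_s\|_n+\|\xi_s\|_n^2 .$$

We have $\|(1-q_s)h_s\|_n^2\le(r/\alpha)\mathcal D_s$ and $\|\xi_s\|_n^2\le B\|f_s\|^2/r^2$. It follows that $\mathcal E_{s+1}\le\mathcal E_s-\mathcal D_s+C\|f_s\|^2/r$. Since $8/k\le q_s\le1-8/k$, we also have $\mathcal D_s\ge4\mathcal E_s/k$. Thus

$$\mathcal E_{s+1}+\tfrac12\mathcal D_s\le e^{-1/k}\mathcal E_s+C\|f_s\|^2/r .$$

Iterate this inequality, using $\mathcal E_1\le B^2y_1^2$ and $\mathcal D_t\le\mathcal E_t$, and set $\mathcal E_0=\mathcal D_0=0$. Then each of $r\mathcal E_t$, $r\mathcal E_{t-1}$ and $r\sum_{s\le t}e^{-(t-s)/k}\mathcal D_s$ is bounded by the right side of (A.3).

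With $h_0=0$, we have $|X^{\mathrm T}\Delta_s|\le|h_s|+|h_{s-1}|$. This gives $y_t^2\le2B(\mathcal E_t+\mathcal E_{t-1})$. By Markov's inequality,

$$\mathbb P_n[XX^{\mathrm T}I(w\le2B^4)]\succeq(2B)^{-1}I_d .$$

On the rows with $w\le2B^4$, we have $q_s(1-q_s)\ge c/r$. Hence $y_s^2\le Cr(\mathcal D_s+\mathcal D_{s-1})$, and (A.3) follows. ∎

Any solution of (A.2) can be *capped at scale* $k\ge C_1r$. Keep the sequence $\Delta_s$, put $q_s'=\min(q_s,1-8/k)$, and define $h'_s$ and $f'_s$ by (A.2) with $q'_s$ in place of $q_s$. Lemma 2 applies to the new solution. Only rows with $L>k/8$ are changed. Since $k\ge16$, these rows satisfy

$$rL\le4w,\qquad w>rk/32,\qquad \bar q^{\,k}\ge e^{-16}. \tag{A.4}$$

Suppose that $q_s\le\widehat q$ for all $s$, where $\widehat q$ may depend on the row. Then $|h_s|$ and $|h_s'|$ are at most $B\sum_{j=1}^s\widehat q^{\,s-j}y_j$. Therefore

$$\|f'_s-f_s\|\le2B^2r\,\mathbb P_n\Big[I(L>k/8)\sum_{j=1}^s\widehat q^{\,s-j}y_j\Big]. \tag{A.5}$$

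As a bound on the last iterate, Lemma 2 loses a factor $\sqrt{k/r}$. The next lemma removes this loss by using all scales at once.

***Lemma 3:*** *There is a constant $C_2\ge C_1$ with the following property. Let $C_2r\le\ell\le\infty$. If a solution of (A.2) has $q_s\le1-8/\ell$ for all rows and all $s$, then for every $t\ge1$,*

$$y_t\le C\Phi,\qquad \Phi=e^{-t/(8\ell)}y_1+\max_{1\le s<t}e^{-(t-s)/(8\ell)}\|f_s\| .$$

*Proof of Lemma 3:* For a sequence $z$, put

$$[z]_k^2=k^{-1}\sum_{s=1}^te^{-(t-s)/k}\|z_s\|^2 ,$$

omitting the term $s=t$ for the inputs $f$ and $f'$. Let $G$ be the supremum of $[y]_k$ over finite $k\in[C_2r,2\ell]$. It is finite. For such $k$, we have $[f]_k^2\le2\Phi^2$ and $e^{-t/k}y_1^2\le\Phi^2$. Capping at scale $k$ and applying Lemma 2 gives

$$\sqrt{r/k}\;y_t+[y]_k\le C\Phi+C[f'-f]_k, \tag{A.6}$$

where $C$ does not depend on $C_2$.

If $k\ge\ell$, then $f'=f$. If $k<\ell$, we use (A.5) with $\widehat q=e^{-1/L'}$, where $L'=\min(L,\ell)$. Fix a row. Let $z_s=\sum_{j\le s}e^{-(s-j)/L'}y_j$ and $k^*=\max(k,L')\le\ell$. The Cauchy-Schwarz inequality gives

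$$z_s^2\le2L'\sum_{j\le s}e^{-(s-j)/L'}y_j^2 .$$

Splitting each exponent into two equal halves gives

$$\sum_{i=0}^je^{-i/k-(j-i)/L'}\le3\min(k,L')\,e^{-j/(2k^*)} .$$

Together these inequalities yield $[z]_k^2\le12L'^2[y]_{2k^*}^2\le12L^2G^2$. By Minkowski's inequality, (A.4) and $\mathbb P_n[w\log w]\le B$,

$$[f'-f]_k\le CG\,\mathbb P_n[wI(w>rk/32)]\le\frac{CG}{\log\{C_2/(32B^2)\}} .$$

Choose $C_2$ so large that the last term of (A.6) is at most $G/2$. Taking the supremum over $k$ gives $G\le C\Phi$. Taking $k=C_2r$ in (A.6) then bounds $y_t$. ∎

*Proof of Theorem 1:* Assume $\ell\ge C_2r$, and apply Lemma 1 with $\beta^\circ=\check\beta_t$. Then

$$\|f_s\|\le\phi_s+\chi y_{\sigma(s)},\qquad \phi_s=\|2\Psi_s(\beta^\circ)-\Psi_{s-1}(\beta^\circ)\| .$$

Since $\Psi_t(\beta^\circ)=0$, we have for $0\le s\le t$

$$\Psi_s(\beta^\circ)=\mathbb P_n\big[wX\psi(\epsilon^\circ)\{q(\epsilon^\circ)^t-q(\epsilon^\circ)^s\}\big].$$

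Here $|\psi(\epsilon^\circ)|\le C(1+|Y|)$. For $q\in(0,1)$ and $t/4\le s\le t$,

$$q^s-q^t\le(t-s)(1-q)q^s\le8(t-s)t^{-1}q^{t/8}.$$

It follows that

$$\phi_s\le Cm(s-1)\le C\quad(1\le s<t),\qquad \phi_s\le C\,\frac{t-s}t\,m(t/8)\quad(t/2\le s<t). \tag{A.7}$$

*Step 1: The iterates are bounded.* We have $rS(\beta^{(1)}-\beta^{(0)})=-g(\beta^{(0)})$, so $y_0,y_1\le C$. Lemma 3 at infinite scale gives $\max_{0\le s\le t}y_s\le C+C\chi\max_{0\le s\le t}y_s$. For small $\chi$, this maximum is at most $C$.

*Step 2: The errors are small on average.* Lemma 2 with $k=\infty$ gives

$$\sum_{s=1}^ty_s^2\le C\Big\{r+\sum_{s=0}^{t-1}m(s)^2+t\chi^2\Big\}.$$

Split the sum on the right at $s=\sqrt{rt}$, and use that $m$ is nonincreasing. The Cauchy-Schwarz inequality then gives $\sum_{s=1}^ty_s\le Ct\eta$.

*Step 3: The long memories can be removed.* Cap the solution at scale $\ell$. By (A.4), $r\,\mathbb P_n[I(L>\ell/8)]\le Cm(\ell)/\ell$. Step 2 and (A.5) with $\widehat q=1$ give

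$$\|f'_s-f_s\|\le\zeta:=C(t/\ell)\,m(\ell)\,\eta\qquad(s<t).$$

*Step 4: Conclusion.* Let $y^*=\max_{0\le s\le t}e^{-(t-s)/(8\ell)}y_s$. Apply Lemma 3 to the capped solution at each time $s\le t$. Since $s-\sigma(s)\le J\le\ell$, we obtain

$$y^*\le C\Big\{e^{-t/(8\ell)}+\max_{1\le s<t}e^{-(t-s)/(8\ell)}\phi_s+\zeta+\chi y^*\Big\}.$$

By (A.7), the maximum on the right is at most $Ce^{-t/(16\ell)}+C(\ell/t)m(t/8)$. For small $\chi$, the last term can be moved to the left side. Since $y_t\le y^*$, this proves (3.1). ∎

From now on, constants may depend on the fixed quantities in the conditions. Stochastic orders are uniform over $\mathcal P$ unless (C5) is used.

***Lemma 4:*** *Assume (C1)-(C4), and let $g$ be $g_t$ or $g_\infty$.*

*(a) With probability tending to one, $1/2\le w/w^*\le2$ for all observations, and (B) holds for a constant $B$.*

*(b) Replacing $w$ by $w^*$ changes $U_{n,s}(\beta_0)$ and $U_{N,s}(\beta_0)$ by $O_p(N^{-1/2})$, uniformly in $s\le\infty$.*

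*(c) For nonrandom $s\ge0$,*

$$\mathrm E\Big[(1+|Y|)\Big(\frac{4w^*}{4w^*+r}\Big)^{s}\Big]\le C\{e^{-s/2}+b(rs)\},\qquad m(s)=O_p\{e^{-s/2}+b(rs)\}.$$

*(d) $\chi=O_p\{n^{-1/4}+b(n^{1/4})\}$.*

*Proof of Lemma 4:* We repeatedly use the identity $\mathrm E[Rw^*f]=\mathrm E[f]$ for functions $f$ of $(X,Y)$.

(a) By (C2), the maximum of $\|V\|$ over the sample is $o_p(\sqrt N)$. By (C3), with probability tending to one, all observations satisfy $1/2\le w/w^*\le2$ and

$$|w-w^*|\le2w^*\|V\|\,\|\widehat\gamma-\gamma\|. \tag{A.8}$$

On this event $\log w\le C(1+|Y|)$. Because $w^*(1+|Y|)\le Ce^{C|\epsilon|}$, the identity above and (C2) show that $Rw^*(1+|Y|)$ is uniformly integrable over $\mathcal P$. The weak law of large numbers then bounds both the moment in (B) and $\|g(0)\|$. Finally, (C1) and (C2) give $\Pr(R=1\mid X)\ge c$. So $\mathrm E[S]\succeq cI_d$, and $S-\mathrm E[S]=o_p(1)$.

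(b) The function $\omega_s$ is 1-Lipschitz. By (A.8), the change is at most

$$C\|\widehat\gamma-\gamma\|\,(\mathbb P_n+\mathbb P_N)[w^*(1+Y^2)]=O_p(N^{-1/2}).$$

(c) For $x\ge2$, the event $w^*>x$ implies $\gamma_1\epsilon<-\log x+C$. Hence (C2) gives

$$\mathrm E[(1+|Y|)I(w^*>x)]\le Cb(x)\qquad(x>0).$$

The definition of $b$ gives

$$b(x/u)\le C(1+u)^Cb(x)\qquad(x,u>0). \tag{A.9}$$

Considering the cases $4w^*\le r$ and $4w^*>r$ separately, we find

$$\Big(\frac{4w^*}{4w^*+r}\Big)^s\le e^{-s/2}+e^{-rs/(8w^*)}=e^{-s/2}+\int_0^\infty e^{-u}I\Big(w^*>\frac{rs}{8u}\Big)du .$$

These three inequalities prove the first claim. The second follows from (a) and Markov's inequality.

(d) The Lipschitz constant of $g_s$ is at most

$$\sup_\beta\big\|(\mathbb P_n-\mathbb P_N)\big[XX^{\mathrm T}\omega_s\{wa(\epsilon(\beta))\}\big]\big\|.$$

As in (b), replacing $w$ by $w^*$ costs $O_p(N^{-1/2})$. The observations with $w^*>n^{1/4}$ contribute at most $C\Pr(w^*>n^{1/4})\le Cb(n^{1/4})$ in expectation. For the remaining observations, each matrix entry is a sum of two terms. Each term is a fixed function bounded by $Cn^{1/4}$, multiplied by the indicator of a half-space in $(X,Y)$. For a VC class with envelope $F$, the expected maximal deviation of a sample mean from its expectation is at most $Cn^{-1/2}(\mathrm EF^2)^{1/2}$ [21, Theorems 2.6.7 and 2.14.1]. Applying this bound to $\mathbb P_n$ and $\mathbb P_N$, which have the same expectation, gives the term $n^{-1/4}$. ∎

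*Proof of Theorem 2:* Write $b=b(rt)$, $u=\{\log(1/b)\}^{3/2}$ and $\ell=t/u$. By (C4), $\log(rt)$ has order $\log N$. Hence $u\to\infty$ and $u=O(\log^{3/2}N)$, so $\max(Cr,J)\le\ell\le t$ for large $N$. By Lemma 4, Theorem 1 applies with probability tending to one.

Lemma 4(c) and (A.9) give $m(t/8)=O_p(b)$ and $m(\ell)=O_p(u^Cb)$. Each of $t/r$, $\sqrt{rt}$ and $n$ is at least a positive power of $N$. Lemma 4(c) and (d) therefore give $\eta=O_p(b^{c})$ for some $c>0$. The right side of (3.1) is thus

$$O_p\big(e^{-u/16}+b/u+u^{C+1}b^{1+c}\big)=o_p(b).\qquad∎$$

*Proof of Theorem 3:* For the usual shift, $\widetilde\beta=\check\beta_\infty$, so $\|\widetilde\beta\|\le C$ with probability tending to one. With $\widetilde\epsilon=\epsilon(\widetilde\beta)$,

$$\Psi_t(\widetilde\beta)=-\mathbb P_n[wX\psi(\widetilde\epsilon)q(\widetilde\epsilon)^t]. \tag{A.10}$$

The norm of this vector is at most $Cm(t)$. The upper bound follows from (A.1), Lemma 4(c) and Theorem 2.

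For the lower bound, it suffices by (A.1) and Theorem 2 to bound the first coordinate of (A.10) from below. Rows with $\widetilde\epsilon>0$ have $Y\ge-C$ and hence $w\le C$. Together they contribute at most $Ce^{-ct}$ in absolute value. All other rows contribute nonnegative terms.

Put $x=rt$. Choose $z_x=\gamma_1^{-1}\log x+C$ so that $\epsilon<-z_x$ implies $\alpha w^*\ge2x$. Define

$$\mathcal I_x=\begin{cases}[-z_x-1,\,-z_x)&\text{under (Exp)},\\ [-(1+c_0)z_x,\,-z_x)&\text{under (Pol)}.\end{cases}$$

By (C5), $p_x=\Pr(\epsilon\in\mathcal I_x)$ has order $b(x)/\log x$. A row with $\epsilon\in\mathcal I_x$ has $-\psi(\widetilde\epsilon)\ge c\log x$ and $q(\widetilde\epsilon)^t\ge\{t/(t+1)\}^t\ge1/e$. So the first coordinate of (A.10) is at least

$$c\log x\cdot\mathbb P_n[w^*I(\epsilon\in\mathcal I_x)]-Ce^{-ct}.$$

On $\mathcal I_x$, we have $w^*\le Cx$ under (Exp) and $w^*\le Cx^{1+c_0}$ under (Pol). In the stated ranges of $x$, these bounds are $o(np_x)$. The empirical mean above therefore has expectation $p_x$ and variance $o(p_x^2)$. Chebyshev's inequality completes the proof. ∎

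*Proof of Theorem 4:* (i) Put $x=rt$, and note that $N^{-1/2}=o(b_N)$. By Theorem 2, (A.1) and Lemma 4(b), it suffices to bound the average of $N$ independent copies of

$$\xi=RX\,\omega_t(w^*a(\epsilon))\,\epsilon .$$

By (2.1) and (2.5), $\mathrm E\xi=-\mathrm E[X\psi(\epsilon)q(\epsilon)^t]$, where $q$ is computed from $w^*$. Lemma 4(c) gives $\|\mathrm E\xi\|\le Cb(x)$.

Set $\xi$ to zero when $|\epsilon|>2(\kappa\gamma_1)^{-1}\log N$. With probability tending to one this changes no summand, and it changes the mean by $O(N^{-1})$. The truncated variable is bounded by $Cx\log N$. Since $\Pr(w^*>u)\le Cu^{-\kappa}$, its second moment is at most

$$C\log^2N\cdot\mathrm E\min(2w^*,x)\le Cx^{1-\kappa}\log^2N .$$

By Bernstein's inequality, with probability at least $1-\delta$ the truncated average is within

$$C\log N\Big\{\sqrt{x^{1-\kappa}\log(1/\delta)/N}+x\log(1/\delta)/N\Big\}$$

of its mean. Both this quantity and $b(x)$ are at most $Cx_\delta^{-\kappa}\log N=Cb_N\{\log(1/\delta)\}^{\kappa/(1+\kappa)}$.

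(ii) Let $x=x_\delta$, $z=\gamma_1^{-1}\log x$ and $\gamma=(\gamma_1,0,\dots,0)^{\mathrm T}$. Under $P_0$, let $Y$ have density $f(y)=\frac12\kappa\gamma_1e^{-\kappa\gamma_1|y|}$. Let the nonconstant covariates be independent uniform signs, independent of $Y$. Define $P_1$ in the same way, except that the first coordinate $T_1$ of $T$ equals 1 with probability $3/4$ when $Y<-z$.

Let $\mu_0$ be the $\tau$th expectile of $f$. Under $P_1$, the expectile $\mu_\pm$ of $Y$ given $T_1=\pm1$ is the zero of

$$\mu\mapsto\int\psi(y-\mu)\{1\pm\tfrac12I(y<-z)\}f(y)\,dy .$$

These two functions have slopes in $[-3,-\alpha/2]$. At $\mu_0$ they have opposite signs and absolute values of order $b(x)$. Hence $|\mu_+-\mu_-|$ has order $b(x)$. Since $T_1$ is binary, the conditional expectile is linear in $X$. Both distributions therefore belong to $\mathcal P$ for large $A$ and $N$. Their coefficients of $T_1$ are $0$ and $(\mu_+-\mu_-)/2$.

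The law of $(Y,W,R)$ is the same under both distributions. The observed data differ only on the event $\{R=1,Y<-z\}$, whose probability is at most $x^{-1-\kappa}/2$. On this event the conditional Kullback-Leibler divergence is $\frac12\log\frac43$. The divergence $\mathrm{KL}$ between the two samples is thus at most $Nx^{-1-\kappa}/3=\frac13\log(1/\delta)$. Every test has maximal error probability at least $e^{-\mathrm{KL}}/4$ [20, Theorem 2.2]. This is at least $\delta^{1/3}/4\ge\delta$, which proves (ii).

(iii) Let $\xi=Rw^*\psi(\epsilon)$, and let $\xi'$ be an independent copy. Use the interval $\mathcal I_x$ from the proof of Theorem 3. The event $\{R=1,\epsilon\in\mathcal I_x\}$ has probability at least $cx^{-1-\kappa}$, and on it $\xi\le-cx\log x$. Also $\Pr(\xi'=0)\ge\Pr(R=0)>0$. Hence

$$\Pr(|\xi-\xi'|\ge u)\ge cx^{-1-\kappa},\qquad u=cx\log x .$$

Take $x=c'(N/\delta)^{1/(1+\kappa)}$ with $c'$ small. Among any $N'\ge N/2$ independent pairs, some pair then has $|\xi_i-\xi_i'|\ge u$ with probability at least $1-e^{-8\delta}\ge5\delta$. For independent symmetric variables, Lévy's inequality gives

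$$\Pr\Big(\max_i|\xi_i-\xi'_i|\ge u\Big)\le2\Pr\Big(\Big|\sum_i(\xi_i-\xi_i')\Big|\ge u\Big).$$

By the triangle inequality,

$$\Pr\Big(\Big|\sum_{i=1}^{N'}\xi_i-z\Big|\ge u/2\Big)\ge\frac{5\delta}4\quad\text{for every }z\in\mathbb R. \tag{A.11}$$

For large $N$, we have $u/N\ge cb_N\delta^{-1/(1+\kappa)}$.

With true weights, the first coordinate of $NU_{N,\infty}(\beta_0)$ is the sum in (A.11) with $N'=N$. Lemma 4(b) and (A.1) prove the claim for $\widetilde\beta$.

Now use the usual shift with a fixed $K\ge2$. With true weights, the first coordinate of $N\Psi_t(\beta_0)$ is the sum of the $\xi_i$ over the $N-n$ observations outside the master, plus an independent term. Conditioning on that term and using (A.11), Lemma 4(b) and (A.1) proves the claim for $\check\beta_t$.

To pass to $\beta^{(t)}$, we may assume, by taking subsequences, that $rt/N^{1/(1+\kappa)}$ either is bounded away from zero or tends to zero. In the first case, Theorem 2 gives $\beta^{(t)}-\check\beta_t=o_p(b_N)$, and the claim follows. In the second case, Theorem 3 gives $\|\beta^{(t)}-\widetilde\beta\|/b_N\to\infty$ in probability. Part (i) and the upper bound of Theorem 3, applied to a pooled run, give $\widetilde\beta-\beta_0=O_p(b_N)$. Hence $\|\beta^{(t)}-\beta_0\|/b_N\to\infty$ in probability, and the claim follows again. ∎
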